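# One Cohort Simulates the Whole Population in Adaptive Private Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dithering lets a trusted aggregator use quantization error as Gaussian privacy noise. Training has another error that is harder to handle: the clients are a sample from a population, and a model trained on them repeatedly overfits. We show that the privacy noise can absorb this error too. Our aggregator reuses one random cohort for $T$ adaptive rounds. Up to total variation distance $\zeta$, its broadcasts have the joint law of the *population* averages plus independent $\mathcal N(0,\sigma^2I)$ noise. For updates of norm at most $C$, the expected number of clients is $(1+\eta)\lambda/\sigma^2+\tilde O(C\sqrt T/(\eta\sigma))$. Here $\lambda$ bounds the top eigenvalue of the covariance of a client's update sequence, and $\zeta$ enters only through $\sqrt{\log(1/\zeta)}$. The bound does not depend on the dimension and needs no convexity or smoothness. Both terms, and the leading constant, are necessary even without adaptivity.

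## 1. Introduction

In federated learning (FL), a parameter server (PS) trains a model by repeatedly averaging client updates [1]. These averages can expose the data behind them, so the PS perturbs them to obtain differential privacy (DP) [2].

**Definition 1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for every event $E$, whenever $\mathcal D'$ is obtained from $\mathcal D$ by replacing one client's data.

Hasırcıoğlu and Gündüz [3] showed that a trusted PS need not pay separately for quantization and privacy. With a step size derived from a $\Gamma[3/2,1/2]$ variable, subtractive dithering makes the quantization error Gaussian. Exact noise generation has since been extended to homomorphic aggregation [4] and to general mechanisms [5]. These schemes center the noise at the average of the participating data, so the sampling error comes on top. If the same clients serve in many rounds, that error is also biased, because the model adapts to them.

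In this work, we ask whether a finite cohort can be made indistinguishable from the population for an entire adaptive training run. We show that it can, and we determine how many clients this takes.

Two lines of work come close. Adaptive data analysis [6, 7, 8] answers $T$ adaptive statistical queries to accuracy $\epsilon_0$ from $\tilde O(\sqrt T/\epsilon_0^2)$ reused samples. It bounds the errors but does not give them a prescribed law, and exact methods such as data fission [9] need a parametric model. High-accuracy stochastic samplers [10, 11] can produce one nearly exact Gaussian observation of an unknown mean from $\tilde O(C^2/\sigma^2)$ samples. They need fresh samples for each query, and so use $\tilde O(TC^2/\sigma^2)$ over $T$ rounds. To our knowledge, no earlier method combines sample reuse with a prescribed joint error law for arbitrary bounded data.

Our main idea is to give the clients random weights and to update these weights by a Kalman filter with *negative* prior covariance. The negative covariance removes noise in the directions where the sample already supplies some. The weight updates cancel what earlier broadcasts revealed about the cohort. A tilted $\Gamma[3/2,1/2]$ law for the weights makes the cancellation hold to all orders.

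Subtracting an estimated covariance is a known way to match second moments in Langevin sampling [12]. Poisson sample sizes are a standard device in exact simulation [11]. Our proof also uses the trace-exponential method of [13].

## 2. Problem Setting

Client data follow an unknown distribution $P$. This may be the uniform distribution on $N$ clients or an infinite population. In round $t\in[T]$, a client with data $x$ computes $f_t(x;y_{<t})\in\mathbb R^m$, where $y_{<t}$ denotes the earlier broadcasts. We call the measurable maps $f_1,\dots,f_T$ the *training rule*. The usual example is the clipped gradient at the current model. Randomized rules are covered by conditioning on their coins.

For a transcript $y=(y_1,\dots,y_T)$, stack the updates as
$$F_y(x)=\big(f_1(x),f_2(x;y_1),\dots,f_T(x;y_{<T})\big)\in\mathbb R^{mT}.$$
We assume $\|F_y(x)\|\le R$ for all $x$ and $y$. Clipping each update to norm $C$ gives $R=C\sqrt T$. For fixed $y$ and $X\sim P$, write
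$$\mu_y=\mathbb E F_y(X),\qquad M_y=\mathbb E F_y(X)F_y(X)^\top,\qquad \Sigma_y=M_y-\mu_y\mu_y^\top .$$
Matrix norms are operator norms. We write $\varphi(y;b,\Gamma)$ for the density of $\mathcal N(b,\Gamma)$, and set it to zero when $\Gamma$ is not positive definite.

The *ideal mechanism* knows $P$ and broadcasts
$$y_t=\mathbb E_{X\sim P}f_t(X;y_{<t})+\sigma Z_t,$$
with independent $Z_t\sim\mathcal N(0,I_m)$. Its transcript has density $p^*(y)=\varphi(y;\mu_y,\sigma^2I)$. We write $\Pr^*$ and $\mathbb E^*$ for this law.

A *protocol* recruits clients by independent draws from $P$ and may query each recruit in every round. It is *$\zeta$-faithful* if its transcript is within total variation distance $\zeta$ of the ideal one. An abort counts as a separate outcome. The cost of a protocol is its expected number of recruits.

**Threat Model:** The PS is trusted and shares separate common randomness with each recruit, as in [3]. The adversary sees all broadcasts, and hence all intermediate models. It does not see client messages or who was recruited and when.

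## 3. Proposed Method

Fix $\eta\in(0,1]$ and put
$$c=1+\eta,\qquad \kappa=\eta/c,\qquad \gamma=\kappa^2/8 .$$
Each recruit is assigned a variance $s>0$ and a weight $\xi=c-\kappa s$, where $s$ has density
$$\psi(s)=\frac{c^2}{\sqrt{2\pi s^5}}\exp\Big(-\frac{(c-\kappa s)^2}{2s}\Big).$$
To sample it, draw $V\sim\Gamma[3/2,1/2]$, accept with probability $e^{-\eta^2/(2V)}$, and set $s=c^2/V$.

Our solution rests on two facts. The first says that, on average, one recruit changes a Gaussian density by a factor that is exactly affine in its data.

**Lemma 1.** The function $\psi$ is a probability density. Let $\Gamma\succ0$, let $a,b,y$ be vectors, and put
$$\theta=a^\top\Gamma^{-1}(y-b),\qquad q=a^\top\Gamma^{-1}a,\qquad \Lambda(s)=\frac{\varphi(y;b+\xi a,\Gamma-saa^\top)}{\varphi(y;b,\Gamma)} .$$
If $\theta-cq\ge-\kappa/2$, then for $s\sim\psi$,
$$\mathbb E\Lambda(s)=1+\theta,\qquad \mathbb E\big[\Lambda(s)(e^{\gamma s}-1)\big]\le(1+3\eta)\gamma. \tag{1}$$

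*Proof.* We have $\Lambda(s)=0$ when $sq\ge1$. Otherwise, the Sherman–Morrison formula gives
$$\Lambda(s)=(1-sq)^{-1/2}\exp\Big(-\frac{s\theta^2-2\xi\theta+\xi^2q}{2(1-sq)}\Big).$$
Substitute $r=s/(1-sq)\in(0,\infty)$, and let $\nu=\kappa+\theta-cq\ge\kappa/2$. Then
$$\frac{\xi^2}{s}+\frac{s\theta^2-2\xi\theta+\xi^2q}{1-sq}=\frac{(\xi-s\theta)^2}{s(1-sq)}=\frac{(c-\nu r)^2}{r},$$
and $s^{-3/2}(1-sq)^{-1/2}\,ds=r^{-3/2}\,dr$. Hence
$$\Lambda(s)\psi(s)\,ds=\frac cs\,g(r)\,dr,\qquad g(r)=\frac{c}{\sqrt{2\pi r^3}}e^{-(c-\nu r)^2/(2r)} .$$
The function $g$ is an inverse Gaussian density. Since $\nu\ge\sqrt{2\gamma}$, it satisfies [14]
$$\int\frac{g(r)}r\,dr=\frac\nu c+\frac1{c^2},\qquad \int e^{\gamma r}g(r)\,dr=e^{c(\nu-\sqrt{\nu^2-2\gamma})}\le e^{c\sqrt{2\gamma}}=e^{\eta/2}.$$
Using $1/s=1/r+q$ and $\kappa+1/c=1$, we get $\int\Lambda\psi=\nu+1/c+cq=1+\theta$. The case $a=0$ shows that $\int\psi=1$.

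Finally, $e^{\gamma s}-1\le\gamma se^{\gamma r}$. The second expectation in (1) is therefore at most $\gamma ce^{\eta/2}\le\gamma(1+\eta)^2\le(1+3\eta)\gamma$. ∎

The second fact handles adaptivity. Call a vector $b(y)$ *causal* if its $t$-th block depends only on $y_{<t}$. Call a symmetric matrix $\Gamma(y)$ causal if its leading submatrix $\Gamma_{\le t}$, formed by the first $t$ blocks, depends only on $y_{<t}$.

Given such a pair, the *sequential sampler* runs as follows. In round $t$, it aborts unless $\Gamma_{\le t}\succ0$. Otherwise it draws $y_t$ from the conditional law of block $t$ of $\mathcal N(b_{\le t},\Gamma_{\le t})$, given that the earlier blocks equal $y_{<t}$.

**Lemma 2.** The completed transcripts of the sequential sampler have density $\varphi(y;b(y),\Gamma(y))$. In particular, this function of $y$ has integral at most one.

*Proof.* Fix $y$. The sampler avoids an abort along $y$ exactly when $\Gamma(y)\succ0$. In that case, by causality, its conditional densities along $y$ are those of the single Gaussian $\mathcal N(b(y),\Gamma(y))$. Their product is the stated density. ∎

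The protocol is given in Algorithm 1.

> **Algorithm 1** (parameters $n,\sigma,\eta$)
>
> **Initialization at the PS:** Draw $K\sim\mathrm{Poisson}(n)$, recruit $X_1,\dots,X_K$, and draw independent $s_i\sim\psi$. Set $\boldsymbol\xi=(c-\kappa s_i)_{i\le K}$ and $D=\mathrm{diag}(s_1,\dots,s_K)$.
>
> **Protocol in client $i$, round $t$:** Send $f_t(X_i;y_{<t})$.
>
> **Protocol in the PS, round $t$:**
> 1. Form the $m\times K$ matrix $G_t$ with columns $f_t(X_i;y_{<t})/n$.
> 2. Set $V_t=\sigma^2I-G_tDG_t^\top$. Abort unless $V_t\succ0$.
> 3. Draw $e_t\sim\mathcal N(0,V_t)$ and broadcast $y_t=G_t\boldsymbol\xi+e_t$.
> 4. Set $\boldsymbol\xi\leftarrow\boldsymbol\xi-DG_t^\top V_t^{-1}e_t$, and then $D\leftarrow D+DG_t^\top V_t^{-1}G_tD$.

Algorithm 1 is the sequential sampler for
$$b(y)=\frac1n\sum_i\xi_iF_y(X_i),\qquad \Gamma(y)=\sigma^2I-\frac1{n^2}\sum_is_iF_y(X_i)F_y(X_i)^\top, \tag{2}$$
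where the $\xi_i$ are the initial weights. To see this, stack the matrices $G_t$ into $G$, so that $b=G\boldsymbol\xi$ and $\Gamma=\sigma^2I-GDG^\top$. Conditioning on the first block preserves this form, with $\boldsymbol\xi$ and $D$ updated as in step 4. The matrices $V_t$ are the successive Schur complements.

**Theorem 1.** Let $\lambda\ge0$ and $L\ge1$, and suppose that
$$n\ge(1+3\eta)\frac\lambda{\sigma^2}+4\Big(1+\frac1\eta\Big)\frac{R\sqrt L}\sigma. \tag{3}$$
Then, for every $P$ and every training rule, Algorithm 1 is $\zeta$-faithful with
$$\zeta={\Pr}^*\big[\|M_y\|>\lambda\big]+(3n+1)e^{-L}.$$

The spectral condition concerns the population matrix along the *ideal* transcript. We assume nothing about how the rule behaves on the reused cohort.

*Proof.* Condition (3) implies
$$\sigma^2\ge(1+3\eta)\frac\lambda n+\frac{2LR^2}{\gamma n^2}. \tag{4}$$
We bound the algorithm's transcript density $p_{\rm alg}$ from below, one transcript at a time. Until Step 4, fix $y$ with $\|M_y\|\le\lambda$, and put $a(x)=F_y(x)/n$.

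*Step 1: Interpolation.* Give each recruit an independent uniform arrival time in $[0,1]$. This time is unrelated to the training rounds. Let $\omega_u$ list the pairs $(X_i,s_i)$ that arrive by time $u$. They arrive as a Poisson process of rate $n$. For a finite list $\omega$, define
$$b_u(\omega)=(1-u)\mu_y+\sum_{(x,s)\in\omega}(c-\kappa s)a(x),\qquad A(\omega)=\sum_{(x,s)\in\omega}s\,a(x)a(x)^\top .$$
Put $\Gamma=\sigma^2I-A$ and $p(u,\omega)=\varphi(y;b_u,\Gamma)$. Then $p(0,\emptyset)=p^*(y)$. By Lemma 2 and (2), $\mathbb E\,p(1,\omega_1)=p_{\rm alg}(y)$.

*Step 2: A cutoff.* Define
$$S=\exp(\gamma n^2A/R^2),\qquad \Psi=\operatorname{tr}(S-I),\qquad B=(1+3\eta)\gamma n\lambda/R^2,$$
$$W(u,\omega)=e^{-L-Bu}\big(\Psi+1+n(1-u)\big),\qquad H=p\cdot(1-W)_+ .$$
If $W<1$, then $\|S\|\le\Psi+1<e^{L+B}$, so $\|A\|<(1+3\eta)\lambda/n+LR^2/(\gamma n^2)$. By (4), it follows that
$$\Gamma\succeq\frac{LR^2}{\gamma n^2}I,\qquad q(x):=a(x)^\top\Gamma^{-1}a(x)\le\frac\gamma L\quad\text{for all }x. \tag{5}$$
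Thus $H$ is bounded and Lipschitz in $u$, uniformly in $\omega$. The compensation formula for Poisson processes gives
$$\mathbb EH(1,\omega_1)-H(0,\emptyset)=\int_0^1\mathbb E\,\mathcal GH(u,\omega_u)\,du, \tag{6}$$
where, with independent $x\sim P$ and $s\sim\psi$,
$$\mathcal GH=\partial_uH+n\,\mathbb E_{x,s}\big[H(u,\omega+(x,s))-H(u,\omega)\big].$$

*Step 3: The drift.* Where $W>1$, both $H$ and $\partial_uH$ vanish, so $\mathcal GH\ge0$. For each $\omega$, we have $W=1$ for at most one $u$. It remains to consider $W<1$.

Put $\theta(x)=a(x)^\top\Gamma^{-1}(y-b_u)$. Since $\mu_y=n\,\mathbb E_xa(x)$,
$$\partial_up=-np\,\mathbb E_x\theta(x). \tag{7}$$
Call $x$ *good* if $\theta(x)-cq(x)\ge-\kappa/2$, and *bad* otherwise. By (5), every bad $x$ satisfies
$$\theta(x)<-\kappa/2+c\gamma/L<0. \tag{8}$$

Let $\Delta\Psi$ and $\Delta W$ be the increments caused by adding $(x,s)$, and write $F=F_y(x)$. Since $\|F\|\le R$, convexity gives
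$$\exp(\gamma sFF^\top/R^2)-I\preceq(e^{\gamma s}-1)FF^\top/R^2 .$$
The Golden–Thompson inequality, $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U$ and $V$, then yields
$$\Delta\Psi\le(e^{\gamma s}-1)F^\top SF/R^2.$$
Moreover,
$$\mathbb E_xF^\top SF=\operatorname{tr}((S-I)M_y)+\operatorname{tr}M_y\le\lambda\Psi+R^2.$$
Let $\Lambda_x(s)=p(u,\omega+(x,s))/p(u,\omega)$, which is the ratio in Lemma 1. The second part of (1) and $(1+3\eta)\gamma\le1$ imply
$$n\,\mathbb E_{x,s}\big[\mathbf 1_{\rm good}\Lambda_x(s)\Delta W\big]\le e^{-L-Bu}(B\Psi+n)\le-\partial_uW. \tag{9}$$

We also have
$$H(u,\omega+(x,s))\ge\mathbf 1_{\rm good}\,p\,\Lambda_x(s)(1-W-\Delta W).$$
Combining this with (7), (9) and the first part of (1), we obtain
$$\mathcal GH\ge np(1-W)\Big(\mathbb E_x[\mathbf 1_{\rm good}(1+\theta)]-\mathbb E_x[1+\theta]\Big)\ge-np\,P(\text{bad}).$$
The last step uses (8). Since $H\le p$ and $W(0,\emptyset)=(n+1)e^{-L}$, equation (6) gives
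$$p^*(y)-p_{\rm alg}(y)\le(n+1)e^{-L}p^*(y)+n\int_0^1\mathbb E_{\omega_u,x}\big[p\,\mathbf 1\{W<1,\ x\text{ bad}\}\big]du. \tag{10}$$

*Step 4: Integration over transcripts.* Now fix $u,\omega,x$ and let $y$ vary. Take $\beta=4L/\kappa$. On the event in (10), the bounds (5) and (8) give
$$p=\varphi(y;b_u-\beta a,\Gamma)\,e^{\beta\theta+\beta^2q/2}\le\varphi(y;b_u-\beta a,\Gamma)\,e^{-L+\eta/2}.$$
Both $b_u-\beta a$ and $\Gamma$ are causal in $y$. By Lemma 2, the right side has integral at most $2e^{-L}$.

The ideal mechanism never aborts, so the total variation distance equals $\int(p^*-p_{\rm alg})_+$. Integrating (10) over $\{y:\|M_y\|\le\lambda\}$ contributes at most $(3n+1)e^{-L}$. The remaining transcripts contribute at most $\Pr^*[\|M_y\|>\lambda]$. ∎

We next replace second moments by covariances and remove the need to know $\lambda$. Both changes use auxiliary clients. The training rule cannot overfit them, because the ideal transcript is independent of their data.

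**Theorem 2.** Let $\rho=R/\sigma\ge1$ and $\zeta\in(0,1)$.

(a) If a known $\lambda$ satisfies $\|\Sigma_y\|\le\lambda$ for all $y$, there is a $\zeta$-faithful protocol of cost
$$(1+3\eta)\frac\lambda{\sigma^2}+O\Big(\frac\rho\eta\sqrt{\log\frac{2\rho}{\eta\zeta}}\Big).$$

(b) There is a protocol, given only $R,\sigma,\zeta$, that is $\zeta$-faithful for every $P$ and every training rule. Its cost is
$$O\Big(\frac{\mathbb E^*\|\Sigma_y\|}{\sigma^2}+\rho\sqrt{\log\frac{2\rho}\zeta}\Big).$$

The implied constants are absolute.

*Proof.* Put $L=2\ln(1280\rho^3/(\eta\zeta))$, with $\eta=1$ in (b), and let $k=\lceil\rho\sqrt L\rceil$. Recruit $k$ auxiliary clients. In round $t$, the PS subtracts their average update $z_t$ from every cohort message, applies Algorithm 1, and adds $z_t$ back to the answer.

Given the auxiliary data, this is a training rule with stacked update $\tilde F_y=F_y-z$ of norm at most $2R$. Its second moment matrix is
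$$\tilde M_y=\Sigma_y+(\mu_y-z)(\mu_y-z)^\top .$$
The ideal broadcasts are unchanged and are independent of the auxiliary data.

*(a)* We may assume $\lambda\le R^2$. For fixed $y$, we have $\mathbb E\|z-\mu_y\|^2\le R^2/k$. Replacing one auxiliary client moves $z$ by at most $2R/k$. By the bounded differences inequality, except with probability $e^{-L}$,
$$\|z-\mu_y\|^2\le(1+\sqrt{2L})^2R^2/k\le6R\sigma\sqrt L.$$
Apply Theorem 1 with radius $2R$, spectral bound $\lambda+6R\sigma\sqrt L$, and equality in (3). Then $n\le44\rho^2\sqrt L/\eta$. Averaged over the auxiliary data, the error is at most $(3n+2)e^{-L}\le\zeta$, where we used $\sqrt L\le e^{L/2}$. The cost is $n+k$.

*(b) The protocol.* Recruit a second auxiliary group of size $k$. Let $\hat M_t$ be its empirical second moment matrix for the first $t$ blocks of $\tilde F_y$. Let $\tilde M_t$ be the corresponding population matrix. Both norms are nondecreasing in $t$. For $j\ge0$, define
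$$\lambda_j=2^j\cdot32R\sigma\sqrt L,\qquad n_j=5\lambda_j/\sigma^2 .$$
Round $t$ is served by cohort $j$, where $j$ is the least index with $2\|\hat M_t\|\le\lambda_j$. Each cohort is recruited when first needed and runs its own copy of Algorithm 1 with $n=n_j$. These parameters satisfy (3) with radius $2R$.

Since $\|\hat M_t\|\le4R^2$, only indices with $\lambda_j\le\max\{\lambda_0,16R^2\}$ can occur. Summing over them,
$$\sum_jn_j\le320\rho^2\sqrt L. \tag{11}$$

*Faithfulness.* Condition on both auxiliary groups. Each cohort then serves a consecutive block of rounds, and whether round $t$ belongs to it is determined by $y_{<t}$. Replace the cohorts by the ideal mechanism one at a time, in increasing order of $j$.

For the $j$-th replacement, condition on the preceding transcript and apply Theorem 1 to the block, padded with zero updates after it ends. The later rounds follow the same transition rule in both experiments. The replacement therefore costs at most $(3n_j+1)e^{-L}$, plus the ideal probability that some $t$ satisfies
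$$\|\tilde M_t\|>\lambda_j\ge2\|\hat M_t\|. \tag{12}$$

We bound this probability on average over the auxiliary data. Fix the ideal transcript and the first auxiliary group. If (12) holds for some $t$, it holds for the first $t$ with $\|\tilde M_t\|>\lambda_j$. Let $e$ be a top unit eigenvector at that time, padded with zeros.

The second group gives $k$ independent variables $\langle e,\tilde F_y\rangle^2/(4R^2)$ in $[0,1]$, with mean above $\lambda_j/(4R^2)$. Event (12) forces their average below half of its mean. By Chernoff's bound, this has probability at most $\exp(-k\lambda_j/(32R^2))\le e^{-L}$.

By (11), the total error is at most $\sum_j(3n_j+2)e^{-L}\le\zeta/\rho$. This bound holds for the joint law of the transcript and the auxiliary data.

*Cost.* Again fix the ideal transcript and the first group. For client $i$ of the second group, let $Y_i=\tilde F_y\tilde F_y^\top/(4R^2)$. Put $v_0=\|\mathbb EY_1\|$ and $\chi_i=\mathbb E\operatorname{tr}(e^{Y_1+\dots+Y_i}-I)$.

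Golden–Thompson and $e^{Y_i}-I\preceq2Y_i$ give $\chi_{i+1}\le(1+2v_0)\chi_i+2$. Hence $\chi_k+1\le3ke^{2v_0k}$. By Jensen's inequality and $\ln(3k)\le L$, we get $\mathbb E\|\sum_iY_i\|\le2v_0k+L$. Averaging over the first group and the transcript,
$$\mathbb E^*\|\hat M_T\|\le2\,\mathbb E^*\|\Sigma_y\|+6R\sigma\sqrt L .$$

The sum of $n_j$ over the cohorts used is at most $10(\lambda_0+4\|\hat M_T\|)/\sigma^2$. By (11), passing from the ideal law to the real one adds at most $320\rho\sqrt L$ to its expectation. The size of a cohort is independent of the decision to recruit it. Adding the $2k$ auxiliary clients gives the stated cost. ∎

Quantization can be absorbed in the same way, and a fixed step size is enough. We use the basic property of subtractive dithering [15].

**Lemma 3.** Let $Q$ round to the nearest multiple of $\Delta$, and let $U\sim\mathrm{Unif}(-\Delta/2,\Delta/2)$. For every real $z$, the error $Q(z+U)-U-z$ is uniform on $(-\Delta/2,\Delta/2)$.

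**Corollary 1.** Let $P$ be uniform on $N$ clients, let updates be clipped to norm $C$, and let $\sigma\le2C\sqrt T$. Put $\mu_0=2C\sqrt T/(N\sigma)$. There is a protocol with messages of at most $3.5m$ bits that is $\zeta$-faithful to unquantized training with full participation. Its cost is
$$O\Big(\frac{\mathbb E^*\|\Sigma_y\|+C^2/m}{\sigma^2}+N\mu_0\sqrt{\log(2N\mu_0/\zeta)}\Big).$$
For every $\varepsilon>0$, its transcript is $(\varepsilon,\delta)$-DP with
$$\delta=\Phi\Big(\frac{\mu_0}2-\frac\varepsilon{\mu_0}\Big)-e^\varepsilon\Phi\Big(-\frac{\mu_0}2-\frac\varepsilon{\mu_0}\Big)+(1+e^\varepsilon)\zeta,$$
where $\Phi$ is the standard normal distribution function.

*Proof.* Dither every coordinate independently with $\Delta=2C/\sqrt m$. The transmitted integer vector has $\ell_1$-norm at most $C\sqrt m/\Delta+m=3m/2$. A unary code with sign bits uses at most $3.5m$ bits.

Regard a recruit's dither for all rounds as part of its data. By Lemma 3, for each fixed $y$, this leaves $\mu_y$ unchanged and adds $(\Delta^2/12)I$ to $\Sigma_y$. Decoded updates have norm at most $2C$. Theorem 2(b) therefore applies with $\rho=N\mu_0$.

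The ideal mechanism adaptively composes $T$ Gaussian mechanisms of sensitivity $2C/N$. It is thus $\mu_0$-Gaussian DP [16], which gives the first two terms of $\delta$. Moving both output laws by at most $\zeta$ adds the last term. ∎

## 4. Optimality and Comparisons

We first show that the costs in Theorem 2 are needed even when the training rule ignores the broadcasts.

**Theorem 3.** Let the data be $x=(x_1,\dots,x_T)$ with $\|x_t\|\le C$, and let $f_t(x)=x_t$. Put $R=C\sqrt T$ and assume $\rho=R/\sigma\ge1$. Suppose that a protocol is $\zeta$-faithful for every $P$, where $0<\zeta\le1/16$. Then for every $P$, with covariance $\Sigma$, its cost $n(P)$ satisfies the following.

(a) $n(P)\ge\rho\sqrt J/5$, where $J=\min\{mT,\lfloor\log_2(1/(8\zeta))\rfloor\}$.

(b) For each $\eta\in(0,1)$, there is $\zeta_0(\eta)>0$ such that $n(P)\ge(1-\eta)\|\Sigma\|/\sigma^2$ whenever $\zeta\le\zeta_0(\eta)$ and $\|\Sigma\|\ge\sigma R$.

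*Proof.* Let $\mu$ be the mean of $P$, and let $\tau$ be the number of recruits. We may assume $\mathbb E_P\tau<\infty$.

*(a)* Choose $J$ disjoint groups of $\lfloor mT/J\rfloor$ coordinates, with normalized indicator vectors $e_1,\dots,e_J$. For $v\in\{\pm1\}^J$, let $x^v$ equal $v_iC/\sqrt m$ on group $i$ and zero elsewhere. This is a valid data point, and $v_i\langle e_i,x^v\rangle\ge R/\sqrt{2J}$.

Put $\epsilon=1/(\rho\sqrt J)$ and $P_v=(1-\epsilon)P+\epsilon\delta_{x^v}$. Define the disjoint events
$$E_v=\{y:\ v_i\langle e_i,y-(1-\epsilon)\mu\rangle<0\text{ for all }i\}.$$
Log-concavity gives $\Phi(-z)\le\frac12e^{-z\sqrt{2/\pi}}$. Faithfulness under $P_v$ therefore implies
$$\Pr\nolimits_{P_v}[E_v]\le2^{-J}e^{-1/\sqrt\pi}+\zeta.$$
Keeping only the runs in which no recruit comes from the added point mass, we also have
$$\Pr\nolimits_{P_v}[E_v]\ge\mathbb E_P[(1-\epsilon)^\tau\mathbf 1_{E_v}]\ge\mathbb E_P[(1-\epsilon\tau)\mathbf 1_{E_v}].$$
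Under $P$, the events $E_v$ have total probability at least $1-\zeta$. Summing over $v$ gives
$$\epsilon\,n(P)\ge1-e^{-1/\sqrt\pi}-(2^J+1)\zeta\ge1/5.$$

*(b)* Put $\lambda=\|\Sigma\|$, let $e$ be a top unit eigenvector of $\Sigma$, and set $h=\eta/4$. Define $dP'=(1+g)\,dP$ with $g(x)=h\sigma\langle e,x-\mu\rangle/\lambda$. Then $|g|\le2h$, the mean of $P'$ is $\mu+h\sigma e$, and
$$\mathrm{KL}(P\|P')\le\frac{\mathbb Eg^2}{2(1-2h)}=\frac{h^2\sigma^2}{2(1-2h)\lambda}.$$
Consider the statistic $\langle e,y-\mu\rangle/\sigma$, set to zero on an abort. Its laws under $P$ and $P'$ are within $\zeta$ of $\mathcal N(0,1)$ and $\mathcal N(h,1)$, respectively. By lower semicontinuity, their divergence is at least $(1-\eta/2)h^2/2$ once $\zeta\le\zeta_0(\eta)$. By Wald's identity and data processing, it is at most $n(P)\,\mathrm{KL}(P\|P')$. Comparing the two bounds proves the claim. ∎

If $\|\Sigma\|<\sigma R$, then $\|\Sigma\|/\sigma^2<\rho$, and (a) already covers this term. So for sufficiently small $\zeta\le1/\rho$ and $mT\ge\log_2(1/\zeta)$, Theorem 2(b) is optimal up to a constant for every $P$ in this model. Adaptivity thus adds no cost in order, and by Theorem 2(a) it does not change the leading constant.

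Since Theorem 2 has no separate dependence on $T$, we can take arbitrarily small steps without recruiting more clients. This determines, up to one logarithm, the sample complexity of the regularized exponential mechanism of [10] for smooth losses.

**Corollary 2.** Suppose that $\mathcal L(\mathbf w)=\mathbb E\,\ell(\mathbf w,X)$ is convex with Lipschitz gradient. Assume that $\|\nabla\ell(\mathbf w,x)\|\le C$ and $\|\mathrm{Cov}\,\nabla\ell(\mathbf w,X)\|\le v$ everywhere. Let $0<\alpha\le C^2$ and $\zeta\le1/2$. Then one can sample within total variation distance $\zeta$ of $\pi\propto\exp(-\mathcal L(\mathbf w)-\alpha\|\mathbf w\|^2/2)$ at cost
$$O\Big(\Big(\frac v\alpha+\frac C{\sqrt\alpha}\Big)\log\frac{2C}{\zeta\sqrt\alpha}\Big).$$
For sufficiently small $\zeta$, any sampler that is correct for all $P$ has cost $\Omega(v/\alpha+C/\sqrt\alpha)$ on linear losses whose covariance has norm $v$.

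*Proof.* Start from $\mathbf w_1\sim\mathcal N(0,I/\alpha)$. Query the gradients at $\mathbf w_t$ with $\sigma^2=2/h$, and set $\mathbf w_{t+1}=\mathbf w_t-h(y_t+\alpha\mathbf w_t)$. Under the ideal law, this is the unadjusted Langevin algorithm for $\pi$.

We use [17, Theorem 1]. For a $\beta$-smooth target with log-Sobolev constant $\alpha$, and $h\le\alpha/(4\beta^2)$, it bounds the divergence after $T$ steps by $e^{-\alpha hT}\mathrm{KL}_0+8hm\beta^2/\alpha$. Here the log-Sobolev inequality gives $\mathrm{KL}_0\le C^2/(2\alpha)$.

Take $hT=(2/\alpha)\ln(2C/(\zeta\sqrt\alpha))$, with $h$ small enough that the divergence is at most $\zeta^2/2$. By Pinsker's inequality, the ideal output is within $\zeta/2$ of $\pi$.

The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks. Hence $\|\Sigma_y\|/\sigma^2\le vhT/2$. Also $\rho^2=C^2hT/2\ge1$. Theorem 2(b) with error $\zeta/2$ gives the upper bound.

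For $\ell(\mathbf w,x)=\langle\mathbf w,x\rangle$ and $\mathbf w\sim\pi$, we have $-\alpha\mathbf w\sim\mathcal N(\mathbb EX,\alpha I)$. Theorem 3 with $T=1$ and $\sigma^2=\alpha$ gives the lower bound. ∎

Table 1 compares these costs with earlier ones. All entries count independent data points. Our protocols evaluate each point many times, so the table does not compare running times.

**Table 1.** Number of samples, up to logarithmic factors. Here $\lambda=\mathbb E^*\|\Sigma_y\|$.

| Task | Earlier bound | This work |
|---|---|---|
| $T$ adaptive Gaussian answers | $TC^2/\sigma^2$, by repeating [10] | $\lambda/\sigma^2+C\sqrt T/\sigma$ |
| $T$ adaptive statistical queries, accuracy $\epsilon_0$ | $\sqrt T/\epsilon_0^2$ [7] | $\lambda/\epsilon_0^2+\sqrt T/\epsilon_0$ |
| Sampling from $\pi$ | $C^2/\alpha$ [10] | $v/\alpha+C/\sqrt\alpha$ |

The second row is Theorem 2(b) for queries with values in $[0,1]$ and $\sigma=\epsilon_0/\sqrt{2\ln(2T/\zeta)}$. It improves on [7] when $\lambda\ll\sqrt T$. For example, the standard overfitting attack asks $T-1$ uncorrelated queries and then one query built from their answers, and it has $\lambda\le1/2$. For $\lambda\gg\sqrt T$, the bound of [7] is smaller.

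In either regime, our errors are jointly within $\zeta$ of independent normal variables. Each interval $y_t\pm1.96\sigma$ therefore has its nominal coverage up to $\zeta$, however the queries were chosen.

## 5. Conclusion

We have shown that a trusted aggregator can fold quantization error, sampling error and the bias from adaptive reuse into one Gaussian perturbation. A finite cohort then reproduces the law of noisy training on the whole population, with a number of clients that cannot be improved in general even for non-adaptive rules. Our privacy guarantee requires participation to stay secret, and the PS must see individual updates. Extending the method to adversaries inside the cohort, and to secure aggregation, remains open.
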